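# Where does the pulse land? The exact accuracy of ridge-ratio criteria for multiple change points

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PULSE criterion estimates change points by the local minimizers of a ridge ratio of doubly averaged moving sums. Its error is known to be of smaller order than the window length $\alpha$. We ask where the minimizers actually fall. For a jump of size $\beta$ and a ridge $c$, the error takes three different orders, $\alpha^{3/4}\beta^{-1/2}$, $\alpha^{1/2}/c$ and $\alpha^{1/2}/\beta$, with limiting probabilities $1/2$, $1/4$ and $1/4$. We find its law on each scale. For normal errors and a divergent number $K$ of change points, we obtain the largest errors with exact constants, and show that the locations are uniformly consistent if and only if $c^2\alpha/\log K\to\infty$. We then prove that a better choice of weights cannot restore the optimal rate. Over a broad class of filters, the error exceeds any $o(c^{-2})$ with limiting probability at least $1/4$, as though the jump had size $c$. Both the order and the constant are sharp. Using the ridge as a floor, instead of adding it, keeps the pulse and allows the optimal rate $\beta^{-2}$. Finally, the PULSE criterion for variances is inconsistent at every fixed increase of the variance, and we compute its bias.

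**Key words:** Limit distribution; localization rate; lower bound; MOSUM; pulse pattern; ridge ratio.

## 1. Introduction

Locating changes in the mean of a sequence is a classical problem going back to Page (1954). Well-known approaches include penalized least squares (Yao and Au, 1989), binary segmentation and its variants (Fryzlewicz, 2014), and moving sums, or MOSUM (Bauer and Hackl, 1980).

The attainable accuracy is well understood. A detectable jump of size $\beta$ in noise of variance $\sigma^2$ can be located with an error of order $\sigma^2/\beta^2$, and this order is optimal for normal errors (Wang et al., 2020; Verzelen et al., 2023). Maximizers of MOSUM statistics attain it (Eichinger and Kirch, 2018; Kirch and Reckruehm, 2022). Loader (1996) showed that suitable one-sided kernels even reproduce the limit law of the maximum likelihood estimator.

Zhao, Zhu and Zhu (2020) proposed a different objective function. They average the MOSUM differences a second time, add a small ridge $c$ to the absolute value, and divide by a lagged copy. The ratio is close to one between changes. Near a change it falls towards zero and then rises towards infinity, a pattern they call a pulse. They proved that its minimizers locate mean changes within $o_p(\alpha)$, where $\alpha$ is the window length. Huang et al. (2022) developed a related criterion for tensors, with consistency results and confidence intervals. Their statistic uses screened squared distances and a varying ridge, so it is not of the form studied here. To our knowledge, no exact rate or limit law is known for the PULSE estimator, and no lower bound is known for ridge ratios as a class.

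This paper asks how accurately the bottom of a pulse can mark a change point. We first determine the limit law of the PULSE estimator. It has no single rate: the noise just before the change selects one of three. This differs from mixed-rates asymptotics (Radchenko, 2008), where different coordinates of an estimator converge at different deterministic rates. We then show that a loss of accuracy is unavoidable for additive ridge ratios whose lag is matched to the filter. A pulse of depth about $c/\beta$ costs a factor of order at least $(\beta/c)^2$ relative to the optimal rate. The proof shows that the minimizer is in effect locating an echo of the jump, and that this echo has size $c$.

Section 2 recalls the criterion and gives its exact accuracy. Section 3 contains the lower bound for general filters, a filter that attains it, and a modified ratio that escapes it. Section 4 treats changes in variance, and Section 5 discusses the scope of the results. The proofs are in the Appendix.

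## 2. Methodological Development

### 2.1 Notations

Let $X_i=\mu_i+\varepsilon_i$, $1\le i\le n$. The errors are independent with a fixed common law of mean zero and variance $\sigma^2\in(0,\infty)$. The mean is constant on each segment $z_{k-1}<i\le z_k$, where $0=z_0<z_1<\dots<z_K<z_{K+1}=n$. Put
$$\beta_k=|\mu_{z_k+1}-\mu_{z_k}|,\qquad \nu=\min_{1\le k\le K}\beta_k,\qquad \alpha^*=\min_{0\le k\le K}(z_{k+1}-z_k).$$
These quantities, the even window length $\alpha$ and the ridge $c$ may all depend on $n$. For mean changes we assume
$$\alpha^*/\alpha\to\infty,\qquad c\sqrt\alpha\to\infty,\qquad c/\nu\to0,\qquad \max_k\beta_k=O(1).\tag{C}$$
So the ridge is large compared with the averaged noise and small compared with the jumps, which is the regime that produces a pulse. Weak signals with $\beta_k\to0$ are allowed. We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$.

### 2.2 Criterion Construction

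*Filters.* Let $h\ge0$ be a finitely supported function on the integers that vanishes for $j\le0$. Define
$$w(j)=h(j)-h(j-1),\qquad Y(i)=\sum_j w(j)X_{i+1-j},\qquad Z(i)=\sum_j w(j)\varepsilon_{i+1-j}.$$
Near a change point, $Y(z_k+j)=\pm\beta_kh(j)+Z(z_k+j)$, where $\pm$ is the sign of the jump. Thus $h$ is the step response of the filter. The ridge ratio with lag $L$ is
$$T_n(i)=\frac{|Y(i)|+c}{|Y(i+L)|+c}.\tag{2.1}$$

*Double averaging.* The PULSE criterion takes $L=3\alpha/2$ and $w(j)=\kappa(j/\alpha)/\alpha$. Here $\kappa(x)$ equals $x$ on $[0,1]$, $3-2x$ on $[1,2]$, $x-3$ on $[2,3]$, and zero elsewhere. In the notation of Zhao, Zhu and Zhu (2020), $Y(i)=-\tilde D_n(i-3\alpha+2)$. The step response is unimodal and symmetric about $L-1/2$, and
$$h(j)=\frac{j(j+1)}{2\alpha^2}\quad(0\le j\le\alpha),\qquad h(L+j)=\frac34-\frac{j(j+1)}{\alpha^2}\quad(|j|\le\alpha/2).\tag{2.2}$$
With our indexing the noiseless ratio is smallest at $z_k-1$ and $z_k$, so no offset has to be added.

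*Estimator.* For a fixed $\tau\in(0,1)$, the criterion reports the minimizer of $T_n$ in each maximal interval on which $T_n<\tau$. We write $\hat z_k$ for the minimizer of $T_n$ over $|i-z_k|\le2\alpha$, taking the smallest in case of ties. Part (1) of the next theorem identifies $\hat z_k$ with the reported point.

**Theorem 2.1.** *Assume (C) and consider the PULSE criterion at a change point $z_k$.*

*(1) With probability tending to one, $\hat z_k$ is the unique point reported within $2\alpha$ of $z_k$.*

*(2) With $\pm$ the sign of the jump, put*
$$A_n=\pm\frac{\alpha^{1/2}Y(z_k)}{\sigma},\qquad B_n=\pm\frac{\alpha^{3/2}\{Y(z_k)-Y(z_k-1)\}}{\sqrt6\,\sigma}.$$
*Then $(A_n,B_n)$ converges in law to a pair of independent standard normal variables, and*
$$
\hat z_k-z_k=\{1+o_p(1)\}\times
\begin{cases}
\alpha^{3/4}\sqrt{2\sigma|A_n|/\beta_k}, & A_n<0,\\[4pt]
-\dfrac{3\sqrt6}{8}\,\dfrac{\sigma\alpha^{1/2}}{c}\,B_n, & A_n>0,\ B_n>0,\\[8pt]
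\sqrt6\,\dfrac{\sigma\alpha^{1/2}}{\beta_k}\,|B_n|, & A_n>0,\ B_n<0.
\end{cases}
$$

**Remark 1.** The three cases have limiting probabilities $1/2$, $1/4$ and $1/4$. They are decided entirely by observations made before the change.

In the first case the noise opposes the jump, and the minimizer waits until the signal cancels it. It thus finds a zero of the filtered data. Goldenshluger et al. (2006) use zeros deliberately, but here the zero is created by the noise. In the second case the minimizer follows the slope of the noise to the left, and the size of the jump drops out. In the third it follows the slope to the right until the signal stops it.

Hence no ridge satisfying (C) gives a rate better than $\alpha^{3/4}$ for a fixed jump. With the ridge of order $\sqrt{\log n/\alpha}$ recommended for practice, the error is of order $\alpha/\sqrt{\log n}$ a quarter of the time.

When there are many change points, the largest errors have deterministic asymptotics.

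**Theorem 2.2.** *Assume (C), normal errors and $K\to\infty$, and consider the PULSE criterion.*

*(1) If $c^2\alpha/\log K\to\infty$, then*
$$\max_k(z_k-\hat z_k)=\{1+o_p(1)\}\frac{3\sqrt3}{4}\,\frac{\sigma\sqrt{\alpha\log K}}{c},$$
$$\max_k\sqrt{\beta_k}\,(\hat z_k-z_k)=\{1+o_p(1)\}(8\sigma^2\alpha^3\log K)^{1/4}.$$

*(2) We have $\max_k|\hat z_k-z_k|=o_p(\alpha)$ if and only if $c^2\alpha/\log K\to\infty$.*

**Remark 2.** Zhao, Zhu and Zhu (2020) assume $c^2\alpha/\log n\to\infty$. By part (2), this cannot be weakened when $K$ grows like a power of $n$. In that case the practical choice $c\asymp\sqrt{\log n/\alpha}$ is not uniformly consistent.

## 3. General filters case

It is natural to try other weights. Call a sequence of pairs $(h,L)$ *admissible* if the following hold for some constant $V$.

**(F1)** The function $h$ vanishes for $j\le0$ and $j\ge V\alpha$. It is nondecreasing up to $L$ and nonincreasing after $L$, and $h(L)=1$.

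**(F2)** $\sum_j|w(j)-w(j-1)|\le V/\alpha$.

The value $h(L)=1$ is a normalization, since multiplying $h$ and $c$ by the same constant leaves (2.1) unchanged. The lag in (F1) makes the pulse as deep as possible: the noiseless ratio equals $c/(\beta_k+c)$ at $z_k$.

MOSUM differences averaged any fixed number of times are admissible after normalization. So are filters built from any compactly supported unimodal Lipschitz step response whose derivative has bounded variation. No symmetry is required, and the shape may be tuned to $n$, $c$ and $\beta_k$. We keep the definition of $\hat z_k$.

**Theorem 3.1.** *Assume (C) and normal errors. For every admissible filter, every change point $z_k$ and every sequence $d_n=o(c^{-2})$,*
$$\liminf_{n\to\infty}\Pr\{|\hat z_k-z_k|>d_n\}\ge\frac14.$$
*In particular, no admissible ridge ratio satisfies $\hat z_k-z_k=O_p(\sigma^2/\beta_k^2)$.*

The constant $1/4$ cannot be increased. Take the PULSE filter, a fixed jump, $c=o(\alpha^{-3/8})$ and $\alpha^{3/4}\ll d_n\ll c^{-2}$. By Theorem 2.1, the probability then tends to exactly $1/4$.

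To show that the order $c^{-2}$ is also sharp, consider the admissible filter
$$h(j)=\Big(1-\frac{|j-2\alpha|}{\alpha}\Big)_+^2,\qquad L=2\alpha.\tag{3.1}$$
It compares two adjacent one-sided triangular averages. For the same filter, consider also the *floored ratio*
$$T_n^\vee(i)=\frac{\max\{|Y(i)|,c\}}{\max\{|Y(i+L)|,c\}},$$
and let $\check z_k$ be its minimizer over $|i-z_k|\le2\alpha$. Write $\xi=\arg\min_t\{W(t)+|t|/2\}$, where $W$ is a two-sided standard Brownian motion.

**Theorem 3.2.** *Assume (C) and use the filter (3.1).*

*(1) For the ridge ratio, $c^2(\hat z_k-z_k)/\sigma^2\to\xi$ in law.*

*(2) For the floored ratio, $\check z_k-z_k=O_p(\sigma^2/\beta_k^2)$. If $\beta_k\to0$, then $\beta_k^2(\check z_k-z_k)/\sigma^2\to\xi$ in law.*

**Remark 3.** The variable $\xi$ is the classical limit of the least squares estimator of a small jump with known levels (Bhattacharya and Brockwell, 1976). Part (1) is this law with the jump replaced by the ridge, and part (2) restores the jump.

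The floor is a variant of the signal screening of Huang et al. (2022). Once it has removed the noise from the numerator, part (2) follows by the classical argument for kernel estimators (cf. Loader, 1996). Its role here is to identify the addition of the ridge as the source of the loss.

**Remark 4.** The floored ratio keeps the pulse, with noiseless values $c/\beta_k$ at $z_k$ and $\beta_k/c$ at $z_k+L$. It also counts the changes. Suppose that $\max_i|Z(i)|\le c$. By a union bound, this has probability tending to one for normal errors when $c^2\alpha/\log n\to\infty$. Then $T_n^\vee(i)<1$ forces $|i-z_k|<\alpha$ for some $k$, while $T^\vee_n(z_k)\le c/(\nu-c)\to0$. Linking indices below $\tau$ that are less than $2\alpha$ apart therefore gives exactly $K$ groups, with minimizers $\check z_1,\dots,\check z_K$.

## 4. Extension

We now turn to variances. Let $X_i=\mu+\sigma_ie_i$, where the $e_i$ are independent with a fixed common law of mean zero, variance one and finite fourth moment. The $\sigma_i$ are uniformly bounded and constant on the segments of Section 2.1. For a strictly increasing, continuously differentiable function $\phi$ on $(0,\infty)$, put
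$$\hat v(i)=\frac1\alpha\sum_{l=i-\alpha+1}^{i}(X_l-\bar X)^2,\qquad Y(i)=\frac1\alpha\sum_{l=i-\alpha+1}^{i}\{\phi(\hat v(l))-\phi(\hat v(l-\alpha))\}.$$
Define $T_n$ and $\hat z_k$ as before, with $L=3\alpha/2$. The criterion of Zhao, Zhu and Zhu (2020) is the case $\phi(v)=\sqrt v$, with both windows of length $\alpha$ as in their population definition.

**Theorem 4.1.** *Assume $\alpha^*/\alpha\to\infty$, $c\to0$ and $c\sqrt\alpha\to\infty$. Suppose the variance changes at $z_k$ from a fixed $v_0>0$ to a fixed $v_1>0$, with $v_1\ne v_0$. Let $\theta\in(0,1)$ solve*
$$\phi\{v_0+\theta(v_1-v_0)\}=\tfrac12\{\phi(v_0)+\phi(v_1)\}.$$

*(1) In probability, $(\hat z_k-z_k)/\alpha\to\min(\theta-\tfrac12,\,0)$. For $\phi(v)=\sqrt v$ this limit is*
$$-\frac{(\sqrt{v_1}-\sqrt{v_0})_+}{4(\sqrt{v_1}+\sqrt{v_0})}.$$

*(2) The limit is zero for all pairs $(v_0,v_1)$ if and only if $\phi$ is affine.*

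**Remark 5.** When the standard deviation triples, the estimate is early by about $\alpha/8$. Decreases have no such bias, so changing the offset cannot remove it. The consistency of locations stated in Theorem 4.1 of Zhao, Zhu and Zhu (2020, arXiv version) therefore fails at increases of the variance. Taking logarithms in place of square roots doubles the bias. Working with the variances themselves removes it.

## 5. Discussion

An additive ridge has two effects. Making it smaller deepens the pulse, and it also magnifies the noise in the numerator. Theorems 3.1 and 3.2 give the exact order of this trade-off, and show that a floor avoids it.

The results are asymptotic, and we report no numerical study. With the recommended ridge, some remainders in Theorem 2.1 decay only like $(\log n)^{-1/2}$, so the three cases may overlap in moderate samples. Theorem 3.1 concerns normal errors and the lag that gives the deepest pulse. It makes no claim about other lags, or about squared or screened ratios.

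## 6. Appendix

For a single mean change we translate the indices so that $z_k=0$ and write $\beta=\beta_k$. Replacing $X$ by $\pm X/\sigma$ and $c$ by $c/\sigma$, we may assume that the jump is upward and that $\sigma=1$. We extend the errors to an independent, identically distributed sequence on $\mathbb Z$, and define $S_0=0$ and $S_i-S_{i-1}=\varepsilon_i$. "With high probability" means with probability tending to one.

### Appendix A: Two lemmas

The first lemma is deterministic. All its quantities may depend on $n$.

**Lemma 1.** *Let $(h,L)$ be the PULSE filter. Let $\eta,\rho\to0$ be positive, and suppose that $\delta=\eta\rho$ satisfies $\alpha\delta\to\infty$. For a real sequence $G$, write $\dot G(j)=\alpha\{G(j)-G(j-1)\}$. Assume that $G$ and $\dot G$ are uniformly bounded on $|j|\le4\alpha$, that $G(0)\to a$, and that $\dot G(j_n)\to b$ whenever $j_n=o(\alpha)$. Let $\hat j=\alpha\hat t$ minimize*
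$$T(j)=\frac{|h(j)+\delta G(j)|+\rho}{|h(L+j)+\delta G(L+j)|+\rho},\qquad |j|\le2\alpha.$$

*(a) For large $n$, the set $\{j:T(j)<\tau\}$ is an interval that contains $0$ and lies in $(-L,3\alpha/4)$.*

*(b) We have $\hat t_+/\sqrt\delta\to\sqrt{2a_-}$ and $\limsup\hat t_-/\eta\le3|b|/8$.*

*(c) Let $a>0$. If $b>0$, then $\hat t/\eta\to-3b/8$. If $b<0$, then $\hat t/\delta\to|b|$.*

**Proof of Lemma 1.**

**Step 1: part (a).** We have $T(j)<\tau$ exactly when $F(j)>0$, where
$$F(j)=\tau|h(L+j)+\delta G(L+j)|-|h(j)+\delta G(j)|-(1-\tau)\rho.$$
Since $\delta=o(\rho)$, uniformly in $j$,
$$F(j)=\tau h(L+j)-h(j)-\{1-\tau+o(1)\}\rho.$$
Thus $F<0$ for $j\le-L$. Also $F<0$ for $j\ge3\alpha/4$, where $h(L+j)\le h(j)$. By (2.2), $F>0$ on $[-\alpha/2,\tau\alpha/2]$.

On $[\tau\alpha/2-1,3\alpha/4]$ both expressions inside the absolute values are positive. The increments of $F$ there are $\tau w(L+j)-j/\alpha^2+O(\delta/\alpha)<0$.

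Finally, let $-L<j<-\alpha/2$ and $F(j)>0$. Then $h(L+j)\ge(1-\tau)\rho/2\gg\delta$. By (2.2), $w(L+j+1)\ge\sqrt{2h(L+j)}/\alpha$, so
$$F(j+1)-F(j)\ge\{\tau\sqrt{(1-\tau)\rho}-O(\delta)\}/\alpha>0.$$
Hence $\{F>0\}$ is an interval.

**Step 2: a local expansion.** Write $T=\rho N/Q$, where $Q$ is the denominator of $T$ and
$$N(j)=1+\eta|G(j)+h(j)/\delta|\ge1.$$
We have $N(0)\to1$, and $Q(j)=h(L+j)+o(1)$ uniformly. So $T(\hat j)\le T(0)$ implies $h(L+\hat j)\to3/4$ and $N(\hat j)\to1$. In particular $\hat t\to0$.

Take any sequence $j=\alpha t$ with $t\to0$ and $N(j)\to1$. By (2.2) and $\alpha\delta\to\infty$,
$$Q(j)-Q(0)=-t^2+O(\delta|t|),\qquad G(j)+\frac{h(j)}\delta=G(0)+\{b+o(1)\}t+\frac{t_+^2}{2\delta}.$$
Put $\ell(j)=\log\{T(j)/T(0)\}$. The mean value theorem and $\delta=o(\eta)$ give
$$\ell(j)=\{1+o(1)\}\,\eta\Big(\Big|G(0)+\{b+o(1)\}t+\frac{t_+^2}{2\delta}\Big|-|G(0)|\Big)+\Big\{\frac43+o(1)\Big\}t^2+o(\eta|t|).\tag{A.1}$$

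**Step 3: part (b).** Along any subsequence with $\hat t<0$, (A.1) yields
$$0\ge\ell(\hat j)\ge-\{|b|+o(1)\}\eta|\hat t|+\{4/3+o(1)\}\hat t^{\,2}.$$
This is the bound on $\hat t_-$.

If $a\ge0$, dividing $\ell(\hat j)\le0$ by $\eta$ gives $\hat t_+^{\,2}/\delta\to0$. If $a<0$, take $j^*=\lfloor\alpha\sqrt{2|a|\delta}\rfloor$. Then (A.1) gives $\ell(j^*)/\eta\to-|a|$. Hence $\ell(\hat j)\le\ell(j^*)$ forces $a+\hat t_+^{\,2}/(2\delta)\to0$.

**Step 4: part (c).** For $a>0$ the absolute values in (A.1) can be removed, and
$$\ell(j)=\begin{cases}\eta^2\big[\{b+o(1)\}x+\{4/3+o(1)\}x^2\big],& t=\eta x\le0,\\[2pt] \eta\delta\big[\{b+o(1)\}x+\{1/2+o(1)\}x^2\big],& t=\delta x\ge0.\end{cases}$$
If $b>0$, the second line is nonnegative, and the limiting quadratic in the first has a negative minimum at $x=-3b/8$. If $b<0$, the first line is nonnegative, and the limiting quadratic in the second has a negative minimum at $x=|b|$. The grids of possible $x$ have spacings $1/(\alpha\eta)$ and $1/(\alpha\delta)$, which tend to zero. Comparing $\hat j$ with the grid point nearest the relevant minimum proves (c). ∎

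**Lemma 2.** *Let $(h,L)$ be admissible.*

*(a) We have $|w|\le V/\alpha$, $\sum_jh(j)\ge\alpha/(4V)$ and $4/V\le\alpha\operatorname{Var}Z(i)\le2V$. For deterministic $i_0$ and $m\ge1$,*
$$\max_{|i|\le m}|Z(i_0+i)-Z(i_0)|=O_p(\sqrt m/\alpha).$$

*(b) Let the errors be normal, let $0\le\lambda_0\le1/2$, and put $U(i)=Z(i)-\lambda_0Z(i+L)$. Let $f(i)=\sum_jw(j)p_{i+1-j}$ for a deterministic sequence $p$ with $\|p\|_2\to0$. Then $\sup|f|=o(\alpha^{-1/2})$, and the total variation distance between the laws of $U$ and $U+f$ tends to zero.*

**Proof of Lemma 2.** (a) Condition (F2) gives $|w|\le V/\alpha$. Hence $h(L+i)\ge1/2$ for $0\le i\le\alpha/(2V)$, which bounds $\sum h$ from below. By (F1), $\sum|w|=2$ and at most $V\alpha$ weights are nonzero. This gives both bounds on $\operatorname{Var}Z(i)=\|w\|_2^2$. Summation by parts gives
$$Z(i)=\sum_j\{w(j)-w(j-1)\}S_{i+1-j}.$$
The last claim follows from (F2), Minkowski's inequality and Doob's $L^2$ inequality.

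(b) The Cauchy–Schwarz inequality gives $|f|\le\|w\|_2\|p\|_2$. Put $q_l=\sum_{r\ge0}\lambda_0^rp_{l+rL}$. Then $q_l-\lambda_0q_{l+L}=p_l$ and $\|q\|_2\le2\|p\|_2$. Replacing $\varepsilon$ by $\varepsilon+q$ changes $U$ into $U+f$. By Pinsker's inequality, the laws of $\varepsilon$ and $\varepsilon+q$ are within $\|q\|_2/2$ in total variation. ∎

### Appendix B: Proofs of Theorems 2.1 and 2.2

For the PULSE filter,
$$
\begin{aligned}
Z(j)&=\alpha^{-2}\sum_{l=j-\alpha+1}^{j}(S_l-2S_{l-\alpha}+S_{l-2\alpha}),\\
Z(j)-Z(j-1)&=\alpha^{-2}(S_j-3S_{j-\alpha}+3S_{j-2\alpha}-S_{j-3\alpha}).
\end{aligned}\tag{A.2}
$$

**Proof of Theorem 2.1.** Put $G=\sqrt\alpha Z$, $\eta=1/(c\sqrt\alpha)$ and $\rho=c/\beta$, so that $\delta=1/(\beta\sqrt\alpha)$. Then $T_n$ is the ratio in Lemma 1, and (C) gives the conditions on $\eta$, $\rho$ and $\delta$.

By Donsker's theorem and the Skorokhod representation, we may assume that $S_{\lfloor\alpha t\rfloor}/\sqrt\alpha\to W(t)$ uniformly on $[-7,4]$, almost surely. By (A.2), the conditions on $G$ then hold almost surely, with
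$$a=\int\kappa(-t)\,dW(t),\qquad b=\int\kappa'(-t)\,dW(t).$$
Since $\int\kappa^2=1$, $\int\kappa'^2=6$ and $\int\kappa\kappa'=0$, the variables $a$ and $b/\sqrt6$ are independent and standard normal. In particular they are almost surely nonzero.

Now $A_n=G(0)$ and $B_n=\dot G(0)/\sqrt6$. Lemma 1(a) gives part (1), and Lemma 1(b) and (c) give part (2). ∎

**Proof of Theorem 2.2.** (1) Put $u=\sqrt{2\log K}$ and $G_k(j)=\pm\sqrt\alpha Z(z_k+j)/u$, with the sign of the $k$th jump. Near $z_k$, the ratio $T_n$ has the form in Lemma 1 with
$$\eta=\frac{u}{c\sqrt\alpha}\to0,\qquad\rho_k=\frac c{\beta_k},\qquad\delta_k=\frac u{\beta_k\sqrt\alpha}.$$
For large $n$, the restrictions of the $G_k$ to $|j|\le4\alpha+1$ are independent and identically distributed. We need two facts about them.

First, the normal partial sums around $z_k$ can be written as $\sqrt\alpha W_k(j/\alpha)$ for Brownian motions $W_k$. Let $\|\cdot\|$ be the Hölder norm of order $1/4$ on $[-7,4]$. By Fernique (1970), $E\exp(\gamma\|W_k\|^2)<\infty$ for some $\gamma>0$. A union bound and (A.2) give a constant $C$ such that, with high probability, for all $k$ and $|j|\le4\alpha$,
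$$|G_k(j)|+|\dot G_k(j)|\le C,\qquad|\dot G_k(j)-\dot G_k(0)|\le C|j/\alpha|^{1/4}.\tag{A.3}$$

Second, put $P_k=(G_k(0),\dot G_k(0)/\sqrt6)$. The vectors $uP_k$ are independent and centered normal, with a common covariance tending to the identity. For each $\epsilon>0$ we have $\Pr\{|P_k|>1+\epsilon\}=o(1/K)$. Each fixed open disc inside the unit disc has probability at least $K^{-1+\epsilon'}$ for some $\epsilon'>0$. Hence $\{P_1,\dots,P_K\}$ converges in probability to the closed unit disc in Hausdorff distance.

Passing to subsequences, we may assume that both facts hold almost surely. Lemma 1 then applies along any sequence $k=k_n$ for which $P_k$ converges, and its limits satisfy $a^2+b^2/6\le1$. Write $\hat t_k=(\hat z_k-z_k)/\alpha$. By compactness and Lemma 1(b),
$$\limsup\max_k\frac{\hat t_k}{\sqrt{\delta_k}}\le\sqrt2,\qquad\limsup\max_k\frac{-\hat t_k}{\eta}\le\frac{3\sqrt6}8.$$
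The first bound is attained by choosing $k_n$ with $P_{k_n}\to(-1,0)$. For the second, choose $P_{k_n}\to(a,\sqrt{1-a^2})$ with $0<a<1$, apply Lemma 1(c), and let $a\downarrow0$. Substituting $\eta$ and $\delta_k$ proves (1).

(2) Sufficiency follows from (1), because $\eta\to0$ and $\max_k\delta_k\to0$.

For necessity, suppose that $\max_k|\hat t_k|=o_p(1)$, but that $\log K\ge\epsilon c^2\alpha$ along a subsequence, for some $\epsilon>0$. Choose $s_n\to0$ so slowly that $\max_k|\hat t_k|=o_p(s_n)$ and $s_n^2c^2\alpha\to\infty$. Then $K'=\lceil\exp(s_n^2c^2\alpha)\rceil\le K$ eventually. The proof of (1), applied to the first $K'$ change points, gives $\max_{k\le K'}(-\hat t_k)/s_n\to3\sqrt3/4$ in probability. This is a contradiction. ∎

### Appendix C: Proof of Theorem 3.1

Since $c\to0$, we may assume that $d=d_n$ is a positive integer. Because $c/\beta\to0$, there are integers $M$ with
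$$d/M\to0,\qquad\beta^2M\to\infty,\qquad c^2M\to0.\tag{A.4}$$
Then $M=o(\alpha)$. Put $I=\{-d,\dots,d\}$ and $J=I-M$. We show that $\min_JT_n<\min_IT_n$ with probability at least $1/4-o(1)$.

Define
$$g(i)=1-h(L+i),\qquad\lambda_0=\frac c{\beta+c},\qquad U(i)=Z(i)-\lambda_0Z(i+L).$$
We have $0\le g(i)\le V|i|/\alpha$, and $g$ is nondecreasing on $i\ge0$. By Lemma 2(a), $Y(i+L)/\beta\to1$ in probability, uniformly on $|i|\le2M$. So with high probability the denominator of $T_n$ on this range is
$$Q(i)=\beta+c-\beta g(i)+Z(i+L)>0.$$

**Step 1: linearizing the ratio.** We use the standard device of fractional programming (Dinkelbach, 1967). Set
$$\lambda=\min_{y\in I}\frac{Z(y)+c}{Q(y)},\qquad R(i)=Z(i)+c-\lambda Q(i).$$
Then $\min_IR=0$. Also $\min_IT_n\ge\lambda$, because $|Y(y)|\ge\beta h(y)+Z(y)\ge Z(y)$.

For $y\in I$,
$$\frac{Z(y)+c}{Q(y)}-\lambda_0=\frac{U(y)+\lambda_0\beta g(y)}{Q(y)}.$$
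Here $\lambda_0\beta g(y)\le Vcd/\alpha=o(\alpha^{-1/2})$, since $cd/\sqrt\alpha=c^2d/(c\sqrt\alpha)\to0$. Lemma 2(a) therefore gives $\beta(\lambda-\lambda_0)=O_p(\alpha^{-1/2})$.

Choose $\omega_n\to\infty$ with $\omega_nd/M\to0$ and $\omega_n\le c\sqrt\alpha$. Put $\Gamma=\lambda_0\beta+\omega_n\alpha^{-1/2}$. This number is deterministic and at most $2c$. With high probability,
$$0\le\Gamma-\lambda\beta\le2\omega_n\alpha^{-1/2}.$$
Write $\Psi=U+\Gamma g$. Up to a term that does not depend on $i$,
$$R(i)=\Psi(i)-(\lambda-\lambda_0)Z(i+L)-(\Gamma-\lambda\beta)g(i).$$
Since $g\ge0$, with high probability all $x\in J$ and $y\in I$ satisfy
$$R(x)-R(y)\le\Psi(x)-\Psi(y)+r_n,\tag{A.5}$$
where
$$r_n=|\lambda-\lambda_0|\max_{x\in J,\,y\in I}|Z(x+L)-Z(y+L)|+2V\omega_nd\,\alpha^{-3/2}.$$
By Lemma 2(a), the first term is $O_p(\sqrt M\beta^{-1}\alpha^{-3/2})$. So (A.4) gives $r_n=o_p(M\alpha^{-3/2})$. Choose a deterministic positive $m_n=o(M\alpha^{-3/2})$ with $\Pr\{r_n<m_n\}\to1$, and define the event
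$$E=\Big\{U(0)+U(-M)>0,\quad\min_J\Psi+m_n\le\min_I\Psi\Big\}.$$

By Lemma 2(a) and $\lambda_0\to0$, uniformly on $|x|\le2M$,
$$Z(x)=\tfrac12\{U(0)+U(-M)\}+o_p(\alpha^{-1/2}).\tag{A.6}$$
The variable $\sqrt\alpha Z(0)$ is normal, with variance bounded away from zero. Hence, outside an event of vanishing probability, $E$ implies that $Z>0$ on $J$.

On $E$, let $x$ minimize $\Psi$ over $J$ and let $y$ minimize $R$ over $I$. Outside an event of vanishing probability, (A.5) gives $R(x)<0$. As $h(x)=0$ and $Z(x)>0$,
$$T_n(x)=\frac{Z(x)+c}{Q(x)}<\lambda\le\min_IT_n.$$
We conclude that $\Pr\{|\hat z_k|>d\}\ge\Pr(E)-o(1)$.

**Step 2: moving the echo.** Up to a constant, the drift $\Gamma g$ in $\Psi$ is the response to a jump of size $\Gamma\le2c$. Such a jump can be moved by $2M=o(c^{-2})$ without noticeably changing the law of $\Psi$.

Precisely, put $\bar h=\sum_jh(j)$ and $p=p'+p''$, where
$$p'_l=-\Gamma\,\mathbf 1\{-L-2M<l\le-L\},\qquad p''_l=\frac{m_n}{M\bar h}\,l^2\,\mathbf 1\{|l|\le(V+1)\alpha\}.$$
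Then $\|p'\|_2\le2c\sqrt{2M}\to0$ and $\|p''\|_2=O(m_n\alpha^{3/2}/M)\to0$.

The response of the filter to $p'$ is $\Gamma\{g(i+2M)-g(i)\}$. For $|i|\le2M$, its response to $p''$ is
$$\sum_jh(j)(p''_{i+1-j}-p''_{i-j})=\frac{2m_n}{M}\,i+\text{constant}.$$
Let $f$ be the sum of these two responses. By Lemma 2(b), replacing $U$ by $U+f$ changes $\Pr(E)$ by $o(1)$. After this replacement, $\Psi$ becomes
$$U(i)+\Gamma g(i+2M)+\frac{2m_n}{M}\,i+\text{constant}.$$

For large $n$, all $x\in J$ and $y\in I$ satisfy $0\le x+2M\le y+2M$ and $y-x\ge M/2$. So the deterministic part of the last display is larger at $y$ than at $x$ by at least $m_n$. Moreover $\sup|f|=o(\alpha^{-1/2})$. By (A.6), the replacement therefore affects the sign of $U(0)+U(-M)$ only with vanishing probability. Thus
$$\Pr(E)\ge\Pr\Big\{U(0)+U(-M)>0,\ \min_JU\le\min_IU\Big\}-o(1).\tag{A.7}$$

**Step 3: reflection.** The sequence $U$ is centered, stationary and Gaussian, so its law is invariant under $i\mapsto-M-i$. This reflection exchanges $I$ and $J$ and preserves $U(0)+U(-M)$. The event in (A.7) and its reflection thus have equal probabilities. Their union is $\{U(0)+U(-M)>0\}$, which has probability $1/2$. So each has probability at least $1/4$.

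The last assertion of the theorem follows by taking $d_n=1/(c\beta)$. ∎

### Appendix D: Proof of Theorem 3.2

Taking second differences in (3.1) gives
$$Z(i+L)-Z(i+L-1)=-\frac4\alpha\varepsilon_i+\frac{S_{i+\alpha}+S_{i+\alpha-1}-S_{i-\alpha}-S_{i-\alpha-1}}{\alpha^2}.$$
By Kolmogorov's inequality, the last term is $O_p(\alpha^{-3/2})$ uniformly on $|i|\le4\alpha$. Put $S'_i=S_{i-L}-S_{-L}$. Summing, we obtain uniformly on $|i|\le2\alpha$
$$
\begin{aligned}
Z(i+L)-Z(L)&=-\frac4\alpha S_i+O_p(\alpha^{-3/2})|i|,\\
Z(i)-Z(0)&=-\frac4\alpha S'_i+O_p(\alpha^{-3/2})|i|.
\end{aligned}\tag{A.8}
$$

The numerators of $T_n$ and $T_n^\vee$ are at least $c$, and equal $c\{1+o_p(1)\}$ at $i=0$. Their denominators equal $\beta\{h(L+i)+o_p(1)\}$ uniformly. Hence both minimizers are $o_p(\alpha)$. Choose $m=o(\alpha)$ with $c^2m\to\infty$ such that both lie in $[-m,m]$ with high probability.

On this range $Y(i)=Z(i)$. Also $1-h(L+i)=2|i|/\alpha-i^2/\alpha^2$, so (A.8) gives, uniformly,
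$$Y(i+L)-Y(L)=-\frac4\alpha\Big[S_i+\{1+o_p(1)\}\frac{\beta|i|}2\Big].\tag{A.9}$$
We also use the inequality of Hájek and Rényi (1955), in the form
$$\Pr\Big\{\sup_{|i|\ge N}\frac{|S_i|}{|i|}>\gamma\Big\}\le\frac{4}{N\gamma^2}\qquad(N\ge1,\ \gamma>0).\tag{A.10}$$
It holds for $S'$ as well.

(1) By the central limit theorem, $\sqrt\alpha Z(0)$ has a nondegenerate normal limit. By Lemma 2(a), $Z$ therefore has a constant sign $s$ on $[-m,m]$ with high probability. The mean value theorem, (A.8) and (A.9) give, uniformly on this range,
$$\frac{\alpha c}4\log\frac{T_n(i)}{T_n(0)}=-\{1+o_p(1)\}sS'_i+\{1+o_p(1)\}\frac c\beta S_i+\{1+o_p(1)\}\frac{c|i|}2.\tag{A.11}$$
By (A.10), the right side is positive for all $x/c^2\le|i|\le m$ with probability $1-O(1/x)-o(1)$. Hence $c^2\hat z_k=O_p(1)$.

Fix $x>0$. Remove from $Z(0)$ the errors that enter $S'_i$ for $|i|\le x/c^2$. This changes $Z(0)$ by $O_p\{1/(c\alpha)\}=o_p(\alpha^{-1/2})$. So with high probability $s$ agrees with a sign that is independent of those errors.

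Now multiply (A.11) by $c$ and put $i=\lfloor t/c^2\rfloor$. By Donsker's theorem, the symmetry of $W$ and $c/\beta\to0$, the resulting process converges in law to $W(t)+|t|/2$, uniformly on compact sets. This limit is continuous, tends to infinity as $|t|\to\infty$, and has an almost surely unique minimizer. Tight minimizers therefore converge in law to $\xi$ (van der Vaart and Wellner, 1996, Theorem 3.2.2).

(2) With high probability, $|Z(i)|\le c<Y(i+L)$ on $[-m,m]$, so that $T_n^\vee(i)=c/Y(i+L)$ there. Thus $\check z_k$ minimizes the bracket in (A.9), and (A.10) gives $\beta^2\check z_k=O_p(1)$. If $\beta\to0$, multiply the bracket by $\beta$, put $i=\lfloor t/\beta^2\rfloor$, and conclude as in (1). ∎

### Appendix E: Proof of Theorem 4.1

(1) Take $z_k=0$ and put $v(t)=v_0+(v_1-v_0)\min(t_+,1)$. We have $\bar X-\mu=O_p(n^{-1/2})$. Kolmogorov's inequality then gives $\hat v(j)=v(j/\alpha)+O_p(\alpha^{-1/2})$, uniformly on $|j|\le4\alpha$.

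Let $\psi(t)=|\phi(v(t))-\phi(v_0)|$. This function vanishes for $t\le0$, increases strictly on $[0,1]$, and is constant afterwards. Since $\phi$ is locally Lipschitz, uniformly on $-2\alpha\le j\le7\alpha/2$,
$$|Y(j)|=H(j/\alpha)+O_p(\alpha^{-1/2}),\qquad H(t)=\int_{t-1}^t\{\psi(r)-\psi(r-1)\}\,dr.$$

The derivative is $H'(t)=\psi(t)-2\psi(t-1)+\psi(t-2)$. It is positive on $(0,1]$ and negative on $[2,3)$. On $[1,2]$ it equals $\psi(1)-2\psi(t-1)$, which decreases strictly and vanishes at $t=1+\theta$. So $H$ is positive exactly on $(0,3)$, where it is strictly unimodal with mode $1+\theta$.

Because $\alpha^{-1/2}\ll c\ll1$, uniformly on $|j|\le2\alpha$,
$$c/T_n(j)\le H(j/\alpha+3/2)+o_p(1),$$
with equality up to $o_p(1)$ for $j\le0$. For each $\epsilon>0$ we also have $c/T_n(j)=o_p(1)$, uniformly on $\epsilon\alpha\le j\le2\alpha$. Hence $\hat z_k/\alpha$ converges in probability to the unique maximizer of $H(t+3/2)$ over $[-2,0]$. This maximizer is $\min(\theta-1/2,0)$.

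For $\phi(v)=\sqrt v$, solving for $\theta$ gives
$$\theta-\frac12=\frac{\sqrt{v_0}-\sqrt{v_1}}{4(\sqrt{v_0}+\sqrt{v_1})}.$$

(2) Exchanging $v_0$ and $v_1$ replaces $\theta$ by $1-\theta$. So the limit vanishes for all pairs exactly when $\theta=1/2$ for all pairs. This says that $\phi\{(v_0+v_1)/2\}=\{\phi(v_0)+\phi(v_1)\}/2$ identically. A continuous function satisfies this equation if and only if it is affine. ∎
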